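# Exact Limits of Smooth Distributed Observers under Biasing and Leakage Attacks on Their Own States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of observers in which an intruder can reach the states of the defence mechanism as well as those of the observer. Each node has $m_0$ trusted states, $m_1$ states exposed to an unknown bias, and $m_2$ states exposed to both an unknown bias and an unknown leak. Nodes exchange estimates. They may be nonlinear and time-varying, but they are smooth, have full-rank output maps, and remain bounded when the plant is at rest. For a linear time-invariant plant of order $n$ that admits a stable attack-free observer network, we prove that exact estimation under all constant attacks within a given bound is possible if and only if $m_0+m_1/2\ge n$ at every node. States exposed to both attacks therefore contribute nothing, however many there are. Biasing alone can be corrected with no trusted state and no trusted clock. A time-invariant node needs exactly $2n+2$ states for this, and under almost every constant attack it must keep moving even when the plant is at rest.

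## I. Introduction

A resilient estimator usually consists of an observer and a second dynamical system that guards it. Ugrinovskii [1] pointed out that an intruder who can bias the observer at a network node [2], [3] can bias the guard too, and suggested that this problem is of general interest. In the architecture of [1], a signal with $n_f$ components enters at least $2n+n_f$ states through known matrices. In suitable coordinates, at least $2n$ states are therefore not attacked. This leaves open whether some states must be beyond the intruder's reach, and if so, how many.

The difficulty is a regress. Cancelling an unknown parameter seems to require a state that stores it, and an attack on that state introduces another unknown parameter. This paper determines when the regress can be stopped. Under the smoothness, rank and boundedness conditions of Section II, the contributions are as follows.

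(a) Every node that estimates exactly under constant attacks satisfies $m_0+m_1/2\ge n$. If all its untrusted states are exposed to both a bias and a leak, it needs $n$ trusted states, as many as the unprotected observer has. Nonlinearity, time variation and additional exposed states do not help, even against arbitrarily small attacks.

(b) The bound is attained whenever the plant admits a stable attack-free observer network. A bias alone, of known maximal size, can be corrected by a *time-invariant* node with no trusted state, and so can a leak alone. The key component is a planar oscillator whose phase asymptotically advances at exactly unit rate although both of its equations are biased.

(c) For time-invariant nodes with every state exposed to a bias, the least order is exactly $2n+2$. Under almost every constant attack, such a node cannot settle to an equilibrium.

(d) For plants with a skew-symmetric state matrix, a version of (a) holds for every smooth architecture, with no rank condition and no restriction on communication.

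Results on sensor attacks [4] and Byzantine nodes [5] rely on correct computation at some nodes. Recent work on multiplicative and state-dependent attacks [6], [7] concerns the channels of a control loop. The internal model principle [8] protects linear regulation against perturbations of the plant, provided the internal model is exact. Bin et al. [9], [10] show that nonlinear asymptotic regulation is fragile under unstructured perturbations. Our obstruction needs only two scalar parameters per state, and it comes with a matching construction. Leaky integrators are also a known obstacle in synthetic biology, where the error is made small by separating time scales [11].

Modulation to remove offsets is the idea behind chopper stabilization [12], and redundant state embeddings are standard in fault-tolerant dynamic systems [13]. Our design uses both ideas, but generates its carrier from attacked states. The impossibility proof borrows a desingularization device in the spirit of Wilkie [14], and uses derivations of exponential functions in the spirit of Ax [15].

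Section II states the problem. Section III proves the lower bounds. Section IV gives the design and the complete characterization, and Section V illustrates them.

*Notation:* A prime denotes transposition, and $\jmath=\sqrt{-1}$. The Euclidean and $L_2[0,\infty)$ norms are $\|\cdot\|$ and $\|\cdot\|_2$. The subscripts $t$ and $\chi$ denote partial derivatives. Smooth means $C^\infty$. A smooth map is *uniformly smooth* if it and each of its partial derivatives are bounded for $t\ge0$ when the other arguments range over a compact set. "Almost every" refers to Lebesgue measure.

## II. Misappropriation attacks and resilient distributed estimation

### A. Attacks on the states of a node

The plant, measurements and messages are those of [1], with constant coefficients:
$$
\dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}. \tag{1}
$$
Here $x\in\mathbf R^n$, $i=1,\dots,N$, and $j$ ranges over the neighbours $\mathbf V_i$ of node $i$. The disturbances $w,v_i,v_{ij}$ belong to $L_2$. Let $e_i=x-\hat x_i$.

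**Assumption 1.** There are constant gains for which the attack-free network
$$
\dot{\hat x}_i=U_i,\qquad U_i\triangleq A\hat x_i+L_i(y_i-C_i\hat x_i)+\sum_{j\in\mathbf V_i}K_{ij}(c_{ij}-W_{ij}\hat x_i), \tag{2}
$$
has exponentially stable error dynamics.

This assumption is used only for the design. We allow a much larger class of nodes than (2), and omit the node index where possible.

A node has a state $\chi$ in an open subset of $\mathbf R^m$ and an input $\upsilon$ consisting of $y_i$ and the $c_{ij}$. Its state indices are partitioned into sets $I_0,I_1,I_2$ of sizes $m_0,m_1,m_2$. It evolves according to
$$
\dot\chi_k=g_k(t,\chi,\upsilon)+
\begin{cases}
0,&k\in I_0,\\
f_k,&k\in I_1,\\
f_k+\lambda_k\psi_k(\chi_k),&k\in I_2,
\end{cases}
\qquad \hat x_i=h(t,\chi). \tag{3}
$$
The intruder selects $\theta=(f,\lambda)\in\mathbf R^{m_1+2m_2}$. Each $\psi_k$ is a given smooth function on $\mathbf R$ whose derivative never vanishes. The main example is $\psi_k(\chi_k)=\chi_k$, for which $\lambda_k$ is a leak rate.

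The designer selects uniformly smooth maps $g$ and $h$. We require $h_\chi h_\chi'$ to be uniformly positive definite for $t\ge0$ and $\chi$ in any compact set. This holds, for example, when the estimate is a part of the state, as in [1]. Dependence on $t$ amounts to a trusted clock. A node is *time-invariant* if $g$ and $h$ do not depend on $t$.

The memoryless maps $g$ and $h$, the sensors and the links are trusted throughout.

### B. Resilient distributed estimation problem

**Definition 1.** A network of nodes (3) is *$M$-resilient* if it has an initial state from which the following hold for all constant attacks with entries in $[-M,M]$:

(i) $e_i\in L_2$ for every $i$, every $x(0)$ and all disturbances.

(ii) If $x(0)=0$ and the disturbances vanish, each node state remains in a compact subset of its state space.

Condition (i) is the accuracy requirement of [1]. Condition (ii) excludes designs that drown the attack in internal signals growing without bound.

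## III. Limits on resilience

### A. Holding an output exactly under attack

The lower bounds follow from one local statement.

**Lemma 1.** Let $g(t,\chi)$ and $h(t,\chi)$ be smooth on an open subset of $\mathbf R\times\mathbf R^m$, with values in $\mathbf R^m$ and $\mathbf R^n$, and let $h_\chi$ have rank $n$. Let $\Phi(t,\chi,\theta)$ be the vector field in (3), with no input.

There is a null set $E$ with the following property. If $\theta\notin E$ and some solution of $\dot\chi=\Phi(t,\chi,\theta)$ satisfies $h(t,\chi(t))=0$ on an interval, then:

(a) $2m_0+m_1\ge2n$.

(b) If $g,h$ do not depend on $t$ and $m_0<n$, the solution is not constant.

(c) If the hypotheses of (b) hold and $m_2=0$, then $2m_0+m_1\ge 2n+2$.

The proof of (a) counts the relations that hold along the solution. A leak rate that is fixed by the other variables supplies a relation. A leak rate that is free can be sent to infinity, and the resulting fast mode supplies a direction that all the relations must annihilate. In either case the exposed state is used up.

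*Proof: Step 1. Independent relations.* Let $\mathcal R_0$ be the ring of functions of $(t,\chi)$ generated by $1$, the components of $g$ and $h$, the $\psi_k$, and all their partial derivatives. Let $\mathcal R=\mathcal R_0[\theta]$. This ring is countable. It is closed under differentiation in $t$ and $\chi$, and under
$$
\mathcal Db\triangleq b_t+b_\chi\Phi .
$$
The derivatives $b_t$ and $b_\chi$ are always taken at fixed $\theta$.

For a finite tuple $b\in\mathcal R^c$, the points where $b=0$ and $db$ has rank $c$ form a smooth manifold. Let $E$ be the union, over all tuples, of the critical values of the projections of these manifolds onto the $\theta$-space. By Sard's theorem, $E$ is null. At a point of such a manifold with $\theta\notin E$, the matrix $[\,b_t\ \ b_\chi\,]$ has rank $c$.

Fix $\theta\notin E$ and a solution as in the lemma. The functions $t\mapsto b(t,\chi(t),\theta)$, $b\in\mathcal R$, have only countably many isolated zeros in total. Choose an interior time $t_0$ that is none of them, and put
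$$
p=(t_0,\chi(t_0),\theta),\qquad \mathcal P=\{b\in\mathcal R:\ b(p)=0\}.
$$
The components of $h$ lie in $\mathcal P$. The derivative vanishes at a non-isolated zero, so $\mathcal D\mathcal P\subset\mathcal P$. In particular, $b_t=-b_\chi\Phi$ at $p$ for every $b\in\mathcal P$. This gives the following rule.

> **(R)** If elements of $\mathcal P$ have independent differentials at $p$, then their $\chi$-gradients at $p$ are independent.

*Step 2. Many relations exist.* Put $u=(\Phi_k)_{k\in I_1\cup I_2}$. We can use $(t,\chi,u,\lambda)$ as coordinates in place of $(t,\chi,f,\lambda)$, and $\mathcal R=\mathcal R_0[u,\lambda]$. Let
$$
Q=\{k\in I_2:\Phi_k(p)=0\},\qquad J=I_2\setminus Q .
$$
Let $\mathbb K\subset\mathbf R$ be the field generated by the values at $p$ of the elements of $\mathcal R_0[u,\lambda_Q]$. Let $d$ be the transcendence degree of $\mathbb K(\lambda_J(p))$ over $\mathbb K$. We find three groups of elements of $\mathcal P$.

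1. The $n$ components of $h$ depend only on $(t,\chi)$ and have independent $\chi$-gradients.

2. The components of $H=(h,\Phi_Q)$ lie in $\mathcal P$. Their differentials are independent, since $d\Phi_k=du_k$. By (R), $H_\chi(p)$ has rank $n+|Q|$.

   The functions $H_t$ and $H_\chi$ depend only on $(t,\chi,\lambda_Q)$. Hence $\mathcal DH=H_t+H_\chi\Phi$ does not depend on $\lambda_J$ in the new coordinates, and its $u$-Jacobian is $H_\chi$ with $m_0$ columns deleted. At least $n+|Q|-m_0$ components of $\mathcal DH$ therefore have independent $u$-gradients at $p$.

3. Choose a transcendence basis over $\mathbb K$ among the entries of $\lambda_J(p)$. Take the minimal polynomials of the other $|J|-d$ entries, clear denominators, and lift the coefficients to $\mathcal R_0[u,\lambda_Q]$. Minimal polynomials have simple roots, so this gives $|J|-d$ elements of $\mathcal P$ with independent $\lambda_J$-gradients at $p$.

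The joint Jacobian of these groups with respect to $(\chi,u,\lambda_J)$ is block triangular. We obtain a tuple $b\in\mathcal P^c$ with independent differentials at $p$, where
$$
c\ \ge\ 2n-m_0+m_2-d. \tag{4}
$$
By (R), some $c\times c$ minor $\Delta\in\mathcal R$ of $b_\chi$ is nonzero at $p$.

*Step 3. Sending the free leak rates to infinity.* We shall prove
$$
c\le m-d. \tag{5}
$$
This is clear if $d=0$, so let $d\ge1$.

Freeze $t,\chi,u,\lambda_Q$ at their values at $p$, and let $\lambda_J$ vary in $\mathbf C^J$. Each element of $\mathcal R$ becomes a polynomial in $\lambda_J$ over $\mathbb K$. The polynomials over $\mathbb K$ that vanish at $\lambda_J(p)$ define a complex variety of pure dimension $d$. Let $\mathcal V$ be an irreducible component containing $\lambda_J(p)$. Every element of $\mathcal P$ vanishes on $\mathcal V$, whereas $\Delta$ does not vanish identically there.

The points at infinity of $\mathcal V$ define a cone of dimension $d$ in $\mathbf C^J$. Multiply its $k$th coordinate by $\pi_k\triangleq(d\psi_k/d\chi_k)(p)\ne0$. The resulting cone is not covered by the countably many subspaces of dimension less than $d$ that are defined over $\mathbf Q$. It therefore contains a vector $\ell$ whose entries span a $\mathbf Q$-vector space of dimension at least $d$.

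The set $\mathcal V\setminus\{\Delta=0\}$ is dense in the projective closure of $\mathcal V$. By the curve selection lemma [16, §3], every point of that closure is the endpoint of an analytic arc in this set. Apply this at the point at infinity corresponding to $\ell$. After multiplying $\ell$ by a nonzero scalar, we obtain a Laurent series $\lambda_J(\epsilon)$ with values in $\mathcal V$, along which $\Delta\not\equiv0$, and an integer $\kappa\ge1$ such that
$$
\epsilon^\kappa\pi_k\lambda_k(\epsilon)=\ell_k+O(\epsilon),\qquad k\in J. \tag{6}
$$
Put $\ell_k=0$ for $k\notin J$, and let $\mathcal L$ be the $\mathbf Q$-span of the $\ell_k$. Let $\theta(\epsilon)$ be the attack determined by $\lambda_J(\epsilon)$ and the frozen coordinates, and put $p(\epsilon)=(t_0,\chi(t_0),\theta(\epsilon))$.

*Step 4. The fast modes.* Substitute
$$
t=t_0+\epsilon^\kappa\tau,\qquad \chi=\chi(t_0)+\epsilon^\kappa\xi,\qquad\theta=\theta(\epsilon),
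$$
and replace the elements of $\mathcal R_0$ by their formal Taylor series. This defines a ring homomorphism $a\mapsto\tilde a$ from $\mathcal R$ to $\mathbf C[\tau,\xi]((\epsilon))$. No convergence is needed. Since $u$ was frozen, (6) gives
$$
\tilde\Phi_k=\Phi_k(p)+\ell_k\xi_k+O(\epsilon).
$$

Solve $d\xi/d\tau=\tilde\Phi(\tau,\xi)$, $\xi(0)=0$, as a formal power series in $\epsilon$. The leading term is
$$
\xi_k^{(0)}(\tau)=\Phi_k(p)\,\frac{e^{\ell_k\tau}-1}{\ell_k}, \tag{7}
$$
read as $\Phi_k(p)\tau$ when $\ell_k=0$. Each later coefficient solves a linear equation with matrix $\operatorname{diag}(\ell)$, forced by a polynomial in $\tau$ and the earlier coefficients. All coefficients thus belong to the ring
$$
\mathcal E=\operatorname{span}_{\mathbf C}\{\tau^je^{\omega\tau}:\ j\ge0,\ \omega\in\mathcal L\}.
$$

The $j$th derivative of $\tilde b(\tau,\xi(\tau))$ at $\tau=0$ is $\epsilon^{j\kappa}(\mathcal D^jb)(p(\epsilon))$. This is zero, because $\mathcal D^jb\in\mathcal P^c$. Elements of $\mathcal E$ are entire functions, so
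$$
\tilde b(\tau,\xi(\tau))=0. \tag{8}
$$

For a $\mathbf Q$-linear map $\alpha:\mathcal L\to\mathbf C$, define
$$
\partial_\alpha(\tau^je^{\omega\tau})=\alpha(\omega)\,\tau^je^{\omega\tau}.
$$
The functions $\tau^je^{\omega\tau}$ are linearly independent, so $\partial_\alpha$ is a well-defined derivation of $\mathcal E$. It annihilates $\mathbf C[\tau]$. Apply it to (8), coefficient by coefficient, and then set $\tau=0$. We obtain
$$
b_\chi(p(\epsilon))\,\eta_\alpha=0,\qquad \eta_\alpha\triangleq(\partial_\alpha\xi)(0)\in\mathbf C[[\epsilon]]^m .
$$

By (7), the constant term of $\eta_\alpha$ has $k$th entry $\Phi_k(p)\alpha(\ell_k)/\ell_k$ whenever $\ell_k\ne0$. Since $\Phi_k(p)\neq0$ for $k\in J$, this constant term is an injective linear function of $\alpha$. The maps $\alpha$ form a complex vector space of dimension at least $d$. Hence the kernel of $b_\chi(p(\epsilon))$ over $\mathbf C((\epsilon))$ has dimension at least $d$. Its rank is $c$, since $\Delta(p(\epsilon))\not\equiv0$. This proves (5).

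Inequalities (4) and (5) give $2n-m_0+m_2\le m_0+m_1+m_2$, which is (a).

*Step 5. The time-invariant case.* Now no element of $\mathcal R$ depends on $t$, and $m_0<n$. Suppose $\Phi(p)=0$. Then the components of $h$ and $u$ are $n+m_1+m_2>m$ elements of $\mathcal P$ with independent differentials. This contradicts (R). Thus $\Phi(p)\ne0$, which proves (b).

Let $m_2=0$. Let $\mathbb K_0$ be the field generated by the values of $\mathcal R_0$ at $p$, and let $d_0$ be the transcendence degree of $\mathbb K_0(\Phi(p))=\mathbb K_0(u(p))$ over $\mathbb K_0$. As in Step 2, minimal polynomials give $m_1-d_0$ elements of $\mathcal P$ with independent $u$-gradients.

Together with $h$, these are $n+m_1-d_0$ elements with independent differentials. Their $\chi$-gradients are independent by (R), and all annihilate the nonzero vector $\Phi(p)$. Therefore $n+m_1-d_0\le m-1$, that is,
$$
d_0\ge n+1-m_0. \tag{9}
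$$

The vector $\Phi(p)$ lies in $T=\ker h_\chi(p)$, a subspace of dimension $m-n$ defined over $\mathbb K_0$. So $d_0\le m-n$. Suppose equality holds. Then every polynomial over $\mathbb K_0$ that vanishes at $\Phi(p)$ vanishes on $T$. Apply this to
$$
0=(\mathcal D^2h)(p)=h_{\chi\chi}(\Phi,\Phi)+h_\chi g_\chi\Phi .
$$
Separating degrees and polarizing shows that $h_{\chi\chi}$ vanishes on $T\times T$ and that $h_\chi g_\chi$ vanishes on $T$. Hence
$$
(\mathcal Dh)_\chi\,\xi=h_{\chi\chi}(\xi,\Phi)+h_\chi g_\chi\xi=0\qquad\text{for all }\xi\in T.
$$
The $\chi$-gradients of $h$ and $\mathcal Dh$ then span a space of dimension $n$. But Step 2 and (R) show that this dimension is at least $2n-m_0>n$, a contradiction.

Thus $d_0\le m-n-1$. Combining this with (9) proves (c). $\square$

### B. Necessary conditions for observer networks

**Theorem 1.** Let the plant be at rest at the origin, with no disturbances, and let the attacks be constant. Fix a node. For almost every attack $\theta$ on that node, the following holds. If some trajectory of the network stays in a compact subset of its state space and has $e_j\in L_2$ for all $j$, then:

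(i) The node satisfies $m_0+m_1/2\ge n$.

(ii) If the node is time-invariant and $m_0<n$, then $\liminf_{t\to\infty}\|\dot\chi(t)\|>0$. If also $m_2=0$, then $m_0+m_1/2\ge n+1$.

*Proof:* By uniform smoothness and the Arzelà–Ascoli theorem, there is a sequence $t_l\to\infty$ along which $g(t+t_l,\chi,0)$ and $h(t+t_l,\chi)$ converge, with all derivatives, on compact sets. The limits $\bar g,\bar h$ do not depend on $\theta$, and $\bar h_\chi$ has rank $n$. Let $E$ be the null set of Lemma 1 for $\bar g,\bar h$, and let $\theta\notin E$.

Along the trajectory in the theorem, each $\hat x_j=-e_j$ is in $L_2$ and has a bounded derivative. So $\hat x_j\to0$, and the input of the node tends to zero. A subsequence of $\chi(\cdot+t_l)$ converges locally uniformly to a solution of the limit system along which $\bar h=0$. Lemma 1(a) and (c) give the two inequalities.

Finally, suppose the node is time-invariant and $\dot\chi\to0$ along some sequence of times tending to infinity. A limit point of $\chi$ along that sequence is an equilibrium with $h=0$. For $m_0<n$ this contradicts Lemma 1(b). $\square$

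The rank condition and the communication model are not the source of the obstruction. The next result treats the whole estimator as one system and allows direct feedthrough of the measurements.

**Theorem 2.** Let $\dot x=Ax$ with $A=-A'$, and let $y=Cx$ collect all measurements, with $\operatorname{rank}C=n_y$. Consider any estimator with state equation (3), input $\upsilon=y$ and output $\hat x=h(t,\chi,y)$. Assume only that $g$ and $h$ are uniformly smooth. If
$$
m_0+m_1/2<n-n_y,
$$
then there is an $x(0)$ such that, for almost every constant attack, no estimator trajectory that stays in a compact subset of its state space satisfies $\hat x-x\to0$.

*Proof:* The matrices $e^{At}$ lie in a compact group. We can therefore choose $t_l\to\infty$ such that $e^{At_l}\to I$ and the shifted maps converge, as above, to $\bar g,\bar h$.

Let the rows of $\Pi$ be an orthonormal basis of $\ker C$. By Sard's theorem, choose $x(0)\in\ker C$ such that $\Pi x(0)$ is a regular value of $\chi\mapsto\Pi\bar h(0,\chi,0)$.

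A trajectory in a compact set with $\hat x-x\to0$ yields a limit solution, driven by $\bar g(t,\chi,Cx(t))$, along which
$$
\Pi\big(\bar h(t,\chi,Cx(t))-x(t)\big)=0 .
$$
Near $t=0$, this solution lies in the open set where the left side has rank $n-n_y$ in $\chi$. Apply Lemma 1(a) on that set, with $n-n_y$ in place of $n$. $\square$

**Remark 1.** The same argument applies to integral control. Consider the scalar plant $\dot x=u+f_0$ with unknown constant $f_0$. Take any uniformly smooth dynamic controller in which every state has an unknown bias and an unknown leak. The closed loop has $m_0=0$, $m_1=1$ and output $h=x$. For almost all parameter values, no trajectory in a compact subset of the state space has $x\to0$.

## IV. Design of a resilient distributed observer

The design also handles time-varying biases. For a bounded attack signal $f$, define
$$
\dot{\hat f}=\nu,\qquad \nu=f-\hat f,\qquad \hat f(0)=0. \tag{10}
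$$
These signals are used only in the analysis. We call $f$ *admissible* if $\nu\in L_2$. This is the class of [2] for the filter $G(s)=I$, restricted to bounded signals. It includes bounded signals of the form "constant plus $L_2$". Note that $\sup\|\hat f\|\le\sup\|f\|$.

### A. A clock made of two attacked states

Fix $a\ge16M$. Identify two real states with a complex number $q$ in the domain $|q|>a$. Define $r$ and the phase $\vartheta$ by
$$
r=\sqrt{|q|^2-a^2},\qquad q=(r-\jmath a)e^{\jmath\vartheta}.
$$
The level sets of $\vartheta$ are half-lines tangent to the circle $|q|=a$. The clock is
$$
\dot q=2\jmath q-(1+\jmath)\,a\,e^{\jmath\vartheta}+f^c, \tag{11}
$$
where $f^c$ is the attack. Its rate error is $\delta\triangleq\dot\vartheta-1$.

**Lemma 2.** Let the real and imaginary parts of $f^c$ be bounded by $M$.

(i) Every solution of (11) exists for all $t\ge0$ and enters the invariant annulus $|r-a|\le3a/11$. In this annulus $|\delta|\le1/2$.

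(ii) If $0\le\mu\le1/2$ and $e^{\mu t}\nu^c\in L_2$, then $e^{\mu t}\delta\in L_2$.

(iii) If $r(0)=a$, then $\|\delta\|_2\le4\|\nu^c\|_2/a$.

*Proof:* Write
$$
e^{-\jmath\vartheta}\hat f^c=\beta_R+\jmath\beta_I,\qquad e^{-\jmath\vartheta}\nu^c=\nu_R+\jmath\nu_I .
$$
Then
$$
\dot\beta_R=(1+\delta)\beta_I+\nu_R,\qquad \dot\beta_I=-(1+\delta)\beta_R+\nu_I. \tag{12}
$$
Since $e^{-\jmath\vartheta}\dot q=\dot r+a\dot\vartheta+\jmath r\dot\vartheta$, equation (11) is equivalent to
$$
\dot r=\beta_R+\nu_R-a\delta,\qquad r\delta=r-a+\beta_I+\nu_I. \tag{13}
$$
Both $|f^c|$ and $|\hat f^c|$ are at most $\sqrt2M\le a/11$. Hence
$$
a(10a-12r)/11\ \le\ r\dot r\ \le\ a(12a-10r)/11 .
$$
So $r^2$ increases at a uniform rate for $r\le8a/11$, and decreases at a uniform rate for $r\ge14a/11$. Between these values, (13) gives $|\delta|\le1/2$. This proves (i).

Put $\sigma=r-a+\beta_I$. Equations (12) and (13) give
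$$
\dot\sigma=-k\sigma+\nu_R+(1-k)\nu_I,\qquad \delta=\frac{\sigma+\nu_I}{r},\qquad k\triangleq\frac{a+\beta_R}{r}. \tag{14}
$$
In the annulus, $5/7\le k\le3/2$. The forcing term in (14) is then at most $(\sqrt5/2)|\nu^c|$ in magnitude. Claim (ii) follows because $\mu<5/7$.

If $r(0)=a$, then $\sigma(0)=0$, and
$$
\|\delta\|_2\le\frac{11}{8a}\Big(1+\frac{7\sqrt5}{10}\Big)\|\nu^c\|_2\le\frac4a\|\nu^c\|_2 .
$$
This proves (iii). $\square$

### B. The observer and its error dynamics

A node with $m_0\ge n$ runs (2) on trusted states. Otherwise, it keeps $m_0$ components of $\hat x_i$ in trusted states, where they obey (2). Let $z\in\mathbf R^{n-m_0}$ denote the remaining components, and let $U$ denote the corresponding components of $U_i$. The node generates $z$ from $2(n-m_0)$ exposed real states $\zeta\in\mathbf C^{n-m_0}$:
$$
\begin{aligned}
\dot\zeta&=2\jmath\zeta+e^{\jmath\vartheta}\big[(1-\jmath)U-(1+\jmath)z\big]+f^s,\\
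z&=\operatorname{Re}(e^{-\jmath\vartheta}\zeta).
\end{aligned} \tag{15}
$$
Here $f^s$ is the attack, and $\vartheta$ comes from the node's own clock (11).

The node is time-invariant and satisfies $h_\chi h_\chi'\ge I$. It sends the same messages as (2) and uses the same gains. Its *nominal initial state* for a given initial estimate is $q(0)=(1-\jmath)a$ and $\zeta(0)=(1-\jmath)z(0)$. Put $\rho=\operatorname{Im}(e^{-\jmath\vartheta}\zeta)$.

**Theorem 3.** Let Assumption 1 hold, and equip the nodes as above. Let the attack $f_i=(f_i^c,f_i^s)$ on each node be admissible, with the real and imaginary parts of $f_i^c$ bounded by $M$.

(i) Suppose that, for some $\mu\in[0,1/2]$, the signal $e^{-\mu t}x(t)$ is bounded and $e^{\mu t}\nu_i^c\in L_2$ for all $i$. Then, from every initial state, $e_i\in L_2$ and $e_i\to0$. The node states remain in compact sets if $x$ is bounded. Each node also has attack indicators:
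$$
z+\rho-\operatorname{Re}(e^{-\jmath\vartheta}f^s)\in L_2,\qquad a-r-\operatorname{Im}(e^{-\jmath\vartheta}f^c)\in L_2 .
$$

(ii) From the nominal initial state, $\dot{\hat x}_i=U_i+\varphi_i$, where $\varphi_i\equiv0$ if node $i$ is not attacked. If $X_i\triangleq\sup\|\hat x_i\|+\sup\|f_i\|$ is finite, then
$$
\|\varphi_i\|_2\le(4+28X_i/a)\,\|\nu_i\|_2 .
$$

(iii) With trusted clocks, one may delete (11) and take $\vartheta=t$. The conclusions of (i) about $e_i$, the states and $z+\rho$ then hold with no growth condition on $x$.

*Proof:* Define $\beta_R,\beta_I,\nu_R,\nu_I$ as in Lemma 2, now from $f^s$. They satisfy (12). Equation (15) becomes
$$
\dot z=-(1-\delta)\rho+U-z+\beta_R+\nu_R,\qquad \dot\rho=-\delta z-U+\beta_I+\nu_I .
$$
Put $s=\beta_R-\rho-z$ and $\varphi=\dot z-U$. Substitution gives
$$
\begin{aligned}
\varphi&=s+\nu_R+\delta(\beta_R-z-s),\\
\dot s&=-s-\nu_I+\delta(\beta_I-\beta_R+2z+s).
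\end{aligned} \tag{16}
$$
Thus the estimates obey (2) with the additional inputs $\varphi_i$, which vanish in the trusted components.

To prove (i), substitute $\hat x_i=x-e_i$ in (16), and collect all $e_i$ and $s_i$ in a vector $Z$. Then
$$
\dot Z=\Big(\mathcal A_0+\sum_i\delta_i(t)\mathcal A_i\Big)Z+\varpi
$$
with constant matrices $\mathcal A_0,\mathcal A_i$. The matrix $\mathcal A_0$ is block triangular. Its diagonal blocks are the error matrix of (2) and $-I$, so it is Hurwitz.

The input $\varpi$ is a linear combination of the disturbances, the signals $\nu_R,\nu_I$, and the products of $\delta_i$ with $x$, $\beta_R$ and $\beta_I$. By Lemma 2(ii), $\varpi\in L_2$ and $\delta_i\in L_2$. Moreover,
$$
\int_\tau^t|\delta_i|\le\|\delta_i\|_2\sqrt{t-\tau}.
$$
Gronwall's inequality therefore shows that the homogeneous system is uniformly exponentially stable. Hence $Z\in L_2$ and $Z\to0$.

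If $x$ is bounded, so are $z$ and $\rho=\beta_R-z-s$, and the clocks remain in compact annuli. The two indicator errors equal $-s-\nu_R$ and, in the notation of Lemma 2, $-\sigma-\nu_I$. Both belong to $L_2$.

For (ii), the nominal initial state gives $s(0)=0$ and $|\delta|\le1/2$ for all $t$. Without an attack, (14) and (16) give $\delta=0$, $s=0$ and $\varphi=0$. In general, (16) gives
$$
\|s\|_2\le2\|\nu_i\|_2+4X_i\|\delta\|_2,\qquad
\|\varphi\|_2\le\tfrac32\|s\|_2+\|\nu_i\|_2+X_i\|\delta\|_2 .
$$
Now apply Lemma 2(iii).

Claim (iii) is the case $\delta\equiv0$ of the proof of (i). $\square$

By (ii), in the absence of attacks the estimates coincide with those of (2). Every $H_\infty$ bound for (2) is therefore retained without loss. Taking $\mu=0$ in (i) covers all admissible attacks within the bound when the plant state is bounded. When the plant state grows exponentially, the attack on the two clock states must settle correspondingly fast.

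### C. The complete characterization

**Theorem 4.** Let Assumption 1 hold, let $M>0$, and let the numbers $(m_0,m_1,m_2)$ be prescribed at each node.

(i) An $M$-resilient network exists if and only if every node satisfies
$$
m_0+\tfrac12m_1\ge n .
$$

(ii) Suppose $m_2=0$ at every node. An $M$-resilient network of time-invariant nodes exists if and only if every node satisfies
$$
m_0\ge n\qquad\text{or}\qquad m_0+\tfrac12m_1\ge n+1 .
$$

*Proof:* Necessity follows from Theorem 1, because the cube of allowed attacks on a node has positive measure.

For sufficiency, choose the unit of time so that all eigenvalues of $A$ have real part less than $1/2$. This only rescales $M$. Then $e^{-t/2}x(t)$ is bounded for every $x(0)$ and every $w\in L_2$. A constant attack has $\nu=e^{-t}f$.

Theorem 3(iii) now proves (i), using $2(n-m_0)$ states of $I_1$ at each node with $m_0<n$. Theorem 3(i) with $\mu=1/2$ proves (ii), using two more.

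Unused states are left disconnected from the others and kept bounded. Take $g_k=-\chi_k$ for $k\in I_0\cup I_1$, and $g_k=-\chi_k(1+\psi_k(\chi_k)^2)$ for $k\in I_2$. $\square$

**Remark 2.** A leak alone is no worse than a bias alone. Suppose each state $\bar\chi_k$ is exposed only to a term $\lambda_k\bar\chi_k$, with $|\lambda_k|\le M$. Implement the design above in the variables $\bar\chi_k=e^{\chi_k}$. The leak then becomes the bias $\lambda_k$ in the equation for $\chi_k$. So either attack can be corrected by a time-invariant node of order $2n+2$ with no trusted state. By Theorem 4(i), a node of class (3) with no trusted state cannot correct both on every state, whatever its order.

**Remark 3.** Convergence from every initial state requires some bound on the attack. In a time-invariant network with no trusted state and the plant at rest, the constant attack $f=-g$ freezes any given state.

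## V. Illustrative example

The example in [1] has an unstable plant of order $n=6$ and six nodes, with an attack-free observer network taken from [17]. Theorem 4 gives the following exact requirements at each node.

| Exposure of the states | Clock | Requirement |
|---|---|---|
| Bias on every state | Trusted | 12 states |
| Bias on every state | None | 14 states |
| Bias and leak on every untrusted state | Trusted or none | 6 trusted states, however many others are added |

The mechanism can be seen in closed form for a constant scalar plant. Let $m_0=0$, let the attacks be constant, and let the estimates be exact, so that $U=0$. Direct substitution shows that (11) and (15) have the solution
$$
\begin{aligned}
q(t)&=(1-\jmath)\,a\,e^{\jmath t}+\tfrac{\jmath}{2}\big(f^c-\overline{f^c}\,e^{2\jmath t}\big),\\
\zeta(t)&=(1-\jmath)\,x\,e^{\jmath t}+\tfrac{\jmath}{2}\big(f^s+\overline{f^s}\,e^{2\jmath t}\big).
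\end{aligned}
$$
Each bias shifts the centre of an oscillation. The node responds with a second harmonic, and together the two terms displace the state along a level set of the output. Consequently $\vartheta=t$ and $z=x$ exactly, although all four real states are attacked.

## VI. Conclusion

For smooth observers with full-rank output maps and bounded states, we have determined the resources needed for exact estimation under constant attacks. A trusted state counts as one, a state exposed to a bias counts as one half, and a state exposed to both a bias and a leak counts as zero. Under bounded biasing alone, the trusted clock can be replaced by two more exposed states, and two are necessary.

Three questions remain open. For time-invariant nodes with $m_2>0$, our necessary and sufficient conditions differ by up to two states of $I_1$. For exponentially growing plant trajectories, the time-invariant design covers only clock attacks that settle fast enough. Finally, the impossibility theorems do not cover discontinuous or hybrid observers.
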